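\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Contact tracing without a prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a few people cause most infections, contact tracers can save many tests by concentrating on them. The best way to do so depends on the distribution of infectivity, which is unknown when an outbreak begins. We determine the worst-case cost of this ignorance. Our model is a branching one: cases have independent infectivities, and each infection found becomes a new case with an independently drawn number of contacts. Cases fall into $D$ observable classes. Within a class, they share an arbitrary unknown infectivity distribution and their numbers of contacts agree up to a factor of two. We give one rule, with nothing to estimate or tune, whose expected number of tests to find $m$ infections (or exhaust the outbreak) is $O(D)$ times that of the optimal policy that knows all the distributions. This holds for every $m$ and every set of initial cases, whether the outbreak is subcritical, critical or supercritical. The constant is absolute, although our bound on it is very large. We also prove that every policy that is not told the distribution loses a factor $\Omega(D)$ in the worst case, even when infectivity is independent of the number of contacts.
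\end{abstract}

\section{Introduction}

A contact tracer with limited tests must decide whose contacts to test next. The decision matters because transmission is very uneven \citep{lloyd}. \citet{vdm} observed that a test is informative about the infector as well as the contact, since it helps to estimate the infector's \emph{per-contact infectivity} (PCI). They modeled each case as a bandit arm that can be pulled once per contact. On two of their three COVID-19 datasets, bandit policies recovered 80\% of the infections with about half the tests that exhaustive tracing needs.

Two obstacles separate this finding from a guarantee that applies to a new outbreak. First, the policy they recommend, and its tuning, depend on the PCI distribution. They identify ignorance of that distribution, and its possible dependence on the number of contacts, as open problems. Second, their theorems concern a fixed list of cases, whereas in real tracing each positive test adds a case to the list.

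The two obstacles reinforce each other. Suppose that an informed tracer finds on average $1.01$ new cases per case traced, so that the search can sustain itself. A tracer who finds 98\% as many per case will run out of leads. Small losses compound over generations, so it is not enough to treat each case nearly optimally. Nor can we count on estimating the distribution first. The search may be decided by one superspreader, of a kind that appears only once in the data.

We show that there is no need to estimate it. Our rule, \emph{Screen and Follow}, mixes two kinds of tests. Among cases with no positive contact so far, it screens the least-tested case in a randomly chosen class. Among the other cases, it follows the one with the highest positivity rate. Suppose that there are $D$ classes, that cases in a class share a PCI distribution and have numbers of contacts within a factor of two, and that new cases are independent draws from a fixed population. Theorem~\ref{thm:main} states that, for every $m$ at once, the rule finds $m$ infections or exhausts the outbreak with $O(D)$ times as many expected tests as the best informed policy. The PCI distributions are arbitrary. Theorem~\ref{thm:lower} shows that the order $D$ is optimal. In particular, if numbers of contacts are comparable and independent of PCI, then knowing the PCI distribution is worth at most a constant factor. These are statements about orders of growth: the constant that we prove is too large to serve as a numerical forecast.

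Section~\ref{sec:lit} describes the connection to bandits and reviews earlier work. Section~\ref{sec:methods} states the model, the lower bound, the rule and its guarantee. Section~\ref{sec:disc} discusses limitations. Complete proofs are in the Supplemental Materials.

\section{Contact tracing as branching bandits}
\label{sec:lit}

In bandit terms, a case is an arm, a test is a pull, and a positive result is a reward. Arms are mortal, because a case has finitely many contacts. They also branch, because each reward creates an arm. The value of a test therefore includes the infection it may find, the information it gives about the infector, and all the tracing that it may make possible later.

We measure a policy by the number of tests it needs to find a given number of infections, and compare it with the best policy that knows the \emph{distribution} of PCI. An oracle that knows each individual's PCI would be too strong a benchmark for a ratio. If superspreaders are rare, every real policy spends nearly all its tests looking for one, and the oracle spends none.

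\subsection{Related literature}

When the distributions are known, discounted branching bandits are solved by index policies \citep{whittle81,weiss,keller}. \citet{meister} use this theory to order the steps of a contact trace, and \citet{choo} compute the indices efficiently for network-based disease testing. For a fixed set of arms and a finite horizon, \citet{goel} and \citet{guha} give constant-factor approximations to the Bayes-optimal policy. \citet{sellke} prove that Thompson sampling selects a suboptimal arm at most twice as often, in expectation, as any other policy. All of these policies take the true distributions as input.

A second line of work bounds regret when there are many arms. \citet{berry} study infinitely many Bernoulli arms, and \citet{chakrabarti} introduce mortal arms. \citet{bayati} and \citet{overman} analyze greedy rules under a regularity condition on the prior. \citet{vdm}, our starting point, carry this approach over to contact tracing without branching. \citet{jamieson} adapt to an unknown two-point distribution in the search for a single biased coin. We know of no earlier policy that is competitive with the Bayes optimum in a branching bandit while being ignorant of an arbitrary prior.

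Several of our tools have precedents. Screening the least-tested case is the least-attained-service rule from scheduling \citep{righter}, and mixing exploration with greedy choice is standard. Our potential function is a version of the retirement formula of \citet{whittle80}, which \citet{keller} extended to branching, and its thresholds play the role of the grades of \citet{dtw}. The final doubling argument follows \citet{im}. The idea of asking whether a state is rich at a given scale of reward appears in \citet{jiang}. Here these devices are used only in the analysis. The rule cannot compute an index, and the work lies in showing that its tests are nevertheless valuable under every prior.

\section{Methodology}
\label{sec:methods}

\subsection{Problem setup and notation}

Each case has an observable \emph{type} $(j,L)$, where $j\in\{1,\dots,D\}$ is its class and $L\ge1$ is its number of contacts, or degree. We also allow an empty type, with no contacts. There are $N\ge1$ initial cases, with arbitrary nonempty types. We assume the following.

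\begin{enumerate}[label=(A\arabic*)]
\item \label{a1} The degrees that can occur in class $j$ lie in $[\ell_j,2\ell_j]$ for some $\ell_j\ge1$.
\item \label{a2} Each case of class $j$ independently draws a hidden PCI $\mu$ from a distribution $\Gamma_j$ on $[0,1]$. Given $\mu$, its contacts are infected independently with probability $\mu$.
\item \label{a3} Each infected contact is a new case, whose type is drawn from a distribution $Q$ independently of everything else. Different cases have different contacts.
\end{enumerate}

No condition is placed on the $\Gamma_j$ or on the reproduction number. If $Q$ is concentrated on the empty type, there is no branching.

A policy repeatedly chooses a known case and tests its next untested contact. The result is seen at once, and a positive result makes the new case and its type known. Policies may be randomized. Let $\tau_\pi(m)$ be the number of tests that policy $\pi$ makes until it has $m$ positive results or no known case has an untested contact. Define
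\[
\OPT(m)=\inf_\pi \E\,\tau_\pi(m),
\]
where the policy may depend on $m$, $Q$ and $\Gamma_1,\dots,\Gamma_D$.

\subsection{A lower bound on the number of tests}

If the classes have unrelated PCI distributions, it is natural that an uninformed tracer must search all of them. The next result shows that the same loss occurs when they all have the same distribution.

\begin{theorem}[Lower bound]
\label{thm:lower}
For every sufficiently large $D$, there are a target $m$, a set of initial cases in $D$ classes with degrees at most $D^{5D}$, and distributions $\Gamma^{(1)},\dots,\Gamma^{(D)}$ with the following property. For every policy $\pi$ there is a $j$ such that, if every class has PCI distribution $\Gamma^{(j)}$ and there is no branching, then
\[
\E\,\tau_\pi(m)\ \ge\ \frac{D}{1000}\,\OPT(m).
\]
\end{theorem}

The reason is that the distribution determines which degrees are worth searching. Very infectious people who are very rare should be sought among the many cases of moderate degree. Less infectious people who are more common should be sought among the few cases of high degree. Section~\ref{sec:lowerproof} constructs $D$ such scenarios that are hard to tell apart.

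\subsection{Screen and Follow sampling}

Consider a known case that has untested contacts. We call it \emph{waiting} if none of its contacts has tested positive, and \emph{open} otherwise. The \emph{score} of an open case is its fraction of positive results, counted from its first positive result onward and including that result. Algorithm~\ref{alg:sf} gives the rule. Ties go to the case that became known first. If a step calls for a kind of case that is not present, no test is made in that step.

\begin{algorithm}[ht]
\caption{Screen and Follow (SF)}\label{alg:sf}
\begin{algorithmic}[1]
\While{some known case has an untested contact}
 \If{some waiting case has had at least half of its contacts tested}
  \State Test a contact of that case \Comment{forced step}
 \ElsIf{a coin with probability $1/4$ of heads lands heads}
  \State Choose uniformly among the classes that contain a waiting case
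  \State Test a contact of the least-tested waiting case in that class \Comment{screen}
 \Else
  \State Test a contact of the open case with the highest score \Comment{follow}
 \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{example}[The rule in action]
Take three cases in one class, with twenty contacts each. Screening cycles through them. Suppose the first positive result is the third contact of case 2. That case now has score $1$, and two negative follow-up tests would lower it to $1/3$. The infected contact becomes a waiting case with no tests, so screening turns to it. If another case opens, it starts at score $1$ and takes over the follow-up tests. Case 2 is resumed whenever its score is again the highest.
\end{example}

Our main result is proved in Section~\ref{sec:upperproof}.

\begin{theorem}[Tests needed by Screen and Follow]
\label{thm:main}
There is an absolute constant $C$ such that, under \ref{a1}--\ref{a3}, for all $\Gamma_1,\dots,\Gamma_D$ and $Q$, all initial cases, and all $m\ge1$,
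\[
\E\,\tau_{\SF}(m)\ \le\ C\,D\,\OPT(m).
\]
One may take $C=5\times10^9$.
\end{theorem}

\paragraph{Understanding Theorem \ref{thm:main}.}
The true distributions give each possible test a worth, which accounts for all the tracing that can follow from it. If the best test is on a waiting case, then the least-tested waiting case of the same class is worth at least a quarter as much. This is because it has had no more negative results and, thanks to the forced steps, has a comparable number of contacts left. If the best test is on an open case, then following the highest score is good enough unless that score is misleading. A case with PCI $\mu$ has a misleading score for $O(1/\mu)$ tests on average, and a screening test opens it with probability $\mu$. The cost of being misled is therefore proportional to the screening effort, whatever the distribution.

To keep these losses from compounding, we run the rule and a competitor on the same transmission tree. Each useful step of the rule either completes part of the competitor's work or makes progress toward infections that the competitor never finds. A constant loss in each step then slows the rule down by a constant factor, however many generations the search spans.

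The next example shows that the policies compared by \citet{vdm} have no such guarantee, even with one class and no branching.

\begin{example}[Earlier policies can lose a polynomial factor]
\label{ex:earlier}
Let $k$ be large, let every case have $L=k^3$ contacts, and let $m=k^2$. Let the PCI be $1$ with probability $k^{-2}$ and $1/k$ otherwise, and let $N\to\infty$. Testing each case until its first negative result gives $\OPT(m)=O(k^2)$.

Adaptive Greedy begins by testing one contact of each initial case. This finds infections at rate at most $2/k$, so it needs $\Omega(k^3)$ tests. So does Thompson sampling with a uniform prior, whose probability of revisiting any case in its first $k^3$ tests tends to zero. Pilot Sampling tests all the contacts of a case once its pilot group contains a positive. For any pilot size, the first case to qualify has PCI $1/k$ with probability at least $1/2$, and $\Omega(k^3)$ tests are then spent on it. Each policy loses a factor $\Omega(L^{1/3})$.
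\end{example}

\subsection{Grouping arms by lifetime}

The classes can be built from the degrees alone, by placing a case in class $j$ when $2^{j-1}\le L<2^j$. The two theorems then give the following.

\begin{corollary}[Bounded degrees]
\label{cor:bands}
Suppose that degrees are at most $L_{\max}$ and that \ref{a2} and \ref{a3} hold for these classes. Thus the PCI distribution may vary arbitrarily from one dyadic band of degrees to another. Then $\E\,\tau_{\SF}(m)\le C(1+\log_2L_{\max})\OPT(m)$ for every $m$. No policy that is ignorant of the PCI distribution guarantees a factor $o(\log L_{\max}/\log\log L_{\max})$, even when PCI is independent of degree.
\end{corollary}

\section{Discussion}
\label{sec:disc}

Under \ref{a1}--\ref{a3}, the worst-case cost of not knowing the PCI distributions is a factor $\Theta(D)$ in expected tests. Branching does not change this order, because the upper bound allows it and the lower bound does not use it. Neither does dependence between PCI and degree class, for the same reason. A rule that attains the order needs only a few counts for each case.

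The results have limitations. We have not tried to optimize $C$, and we have not evaluated the rule on data. The model has immediate test results, and it counts infections found rather than infections prevented. The type and PCI of a new case are independent of its infector, which excludes assortative mixing and heritable infectivity. Finally, although the dependence on $D$ is settled, the two bounds in Corollary~\ref{cor:bands} differ by a factor $\log\log L_{\max}$.

\clearpage
\appendix
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical details of Screen and Follow sampling}
\label{sec:upperproof}

Fix the distributions, a target $m$ and a competing policy $\pi$. A \emph{step} is one pass through the loop of Algorithm~\ref{alg:sf}. We end the run of SF when it has $m$ positive results or nothing left to test. At most $N+m$ cases are involved, their degrees are bounded, and each step makes a test with probability at least $1/4$. The expected number of steps is therefore finite.

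\subsection{Actions and prices}

Label the initial cases $1,\dots,N$, and give the label $vi$ to the $i$th infected contact of case $v$, in testing order. We draw the types, PCIs and results of all labels in advance, independently across labels.

If $v$ has an infected contact, its \emph{tail} is the sequence of results after the first positive one. Write $r=r_v$ for the length of the tail, $z=z_v$ for its number of positives, and $\nu_1<\dots<\nu_z$ for their positions. Let $S_n$ be the number of positives in its first $n$ positions. Just before position $n$ is tested, the reciprocal of the score of $v$ is
\[
c_n=\frac{n}{1+S_{n-1}}.
\]
We give the $i$th positive in the tail the \emph{price}
\begin{equation}\label{eq:price}
\max_{n\le\nu_i}c_n=\max_{k\le i}\frac{\nu_k}{k}\ \ge 1 .
\end{equation}
Let $\cC$ be the $\sigma$-field generated by all types, all positions of first positives, and all the counts $z_v$. Given $\cC$, the tails are independent, and each is a uniformly random arrangement of its positives and negatives.

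For the analysis, we describe tracing in terms of two kinds of \emph{action}. An action is \emph{available} from the time it is released until it is executed.
\begin{itemize}
\item The \emph{screening action} $(v,k)$ tests contact $k+1$ of a case $v$ whose first $k$ contacts were negative. It costs $1$. A negative result releases $(v,k+1)$, if contacts remain. A positive result yields an infection and reveals the whole tail of $v$ and the type of $v1$. It releases $(v1,0)$ and one \emph{token} for each positive in the tail.
\item The $i$th token of $v$ costs its price \eqref{eq:price}. It yields an infection, reveals the type of the corresponding case $v'=v(i+1)$, and releases $(v',0)$.
\end{itemize}
A case of the empty type has no actions. At the start, the actions $(v,0)$ of the initial cases are available.

The \emph{kind} of the action $(v,k)$ is $(j,L,k)$, where $(j,L)$ is the type of $v$. The kind of a token is its price. Let $\Gamma_{j,k}$ be the posterior distribution after $k$ negative results, which is proportional to $(1-\mu)^k\,\Gamma_j(d\mu)$. If $\Gamma_j$ is the point mass at $1$, set $\Gamma_{j,k}=\Gamma_j$. These distributions decrease stochastically in $k$. Independence across labels gives the following property.
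\begin{itemize}
\item[(F)] Suppose that available actions are executed one at a time, each chosen using only what has been revealed and independent randomness. Then the conditional law of the next outcome depends only on the kind of the action. In particular, for kind $(j,L,k)$ the PCI has law $\Gamma_{j,k}$, and every new type has law $Q$.
\end{itemize}

Step $t$ of SF executes at most one action, which we call $A_t$. A test on a waiting case is a screening action, and a positive test on an open case executes a token. In all other steps $A_t=\varnothing$. Let $\cA_t$ be the set of actions available before step $t$.

\subsection{The competitor as a set of actions}

Replace every tail by a fresh uniformly random arrangement with the same length and number of positives. Continue to give the label $vi$ to the $i$th positive of $v$. The types and results of this shuffled outbreak have the same law as the original ones. Run $\pi$ on it for $\tau_\pi=\tau_\pi(m)$ tests. Let $\omega$ denote the independent randomness used for the shuffles and by $\pi$.

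Let $\Pi$ contain the screening actions that $\pi$ makes, and the $i$th token of $v$ whenever $\pi$ finds an $i$th positive in the shuffled tail of $v$. Tokens keep the prices given by the \emph{original} tails. We note three facts.
\begin{itemize}
\item Which actions belong to $\Pi$ is determined by $\cC$ and $\omega$.
\item Every action of $\Pi$ is either initial or released by an action of $\Pi$.
\item By simulating $\pi$, we can execute $\Pi$ in the manner required by (F).
\end{itemize}

\begin{lemma}\label{lem:cost}
The total cost of $\Pi$ satisfies $\E\cost(\Pi)\le12\,\E\,\tau_\pi$.
\end{lemma}

\begin{proof}
Condition on $\cC$ and fix a case with $z\ge1$. The gaps $\nu_1,\nu_2-\nu_1,\dots,\nu_z-\nu_{z-1}$ of its original tail are exchangeable, so $\nu_k/k$ is a reverse martingale. For the minimum of a uniform $z$-subset of $\{1,\dots,r\}$,
\[
\E\,\nu_1(\nu_1+1)=\frac{2(r+1)(r+2)}{(z+1)(z+2)}\le2\Big(\frac{r+1}{z+1}\Big)^2 .
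\]
By Doob's $L^2$ inequality, the largest price has mean at most $2(\E\nu_1^2)^{1/2}\le3(r+1)/(z+1)$.

Suppose that $\pi$ tests $n^*$ positions of the shuffled tail and finds $S^*$ positives there. A test at a position $n\le(r+1)/2$ is positive with conditional probability at most $2z/(r+1)$. The positives found at later positions number at most $z\,\ind\{n^*>(r+1)/2\}\le2zn^*/(r+1)$. Hence $\E S^*\le4z\,\E n^*/(r+1)$.

Given $\cC$, the prices are independent of $S^*$. The tokens of this case in $\Pi$ therefore cost at most $12\,\E n^*$ in expectation. Sum over cases, and add the screening actions, which cost one per test.
\end{proof}

\subsection{Misleading scores}

Let $h_n$ be the fraction of positives among positions $n,\dots,r$ of a tail. Call position $n$ \emph{misleading} if $h_nc_n<1/400$. An unforced step is \emph{stalled} if there is an open case and the next position of the highest-scoring open case is misleading. The other unforced steps are \emph{good}. This classification does not depend on the coin tossed in the step. Let $M$ be the number of good steps in the run.

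\begin{lemma}\label{lem:good}
$\E\,\tau_{\SF}(m)\le19\,\E M$.
\end{lemma}

\begin{proof}
Consider a tail of independent Bernoulli$(\mu)$ results, with $\mu>0$. At a misleading position, either $h_n<\mu/20$ or $1+S_{n-1}>20\mu n$. With $i=r-n+1$, Chernoff's bound gives
\begin{align*}
\prob(h_n<\mu/20)&\le\exp\Big\{i\mu\Big(\frac{\log20}{20}-\frac{19}{20}\Big)\Big\}\le e^{-0.8\,i\mu},\\
\prob(1+S_{n-1}>20\mu n)&\le\exp\{1-(21-e)\mu n\}.
\end{align*}
Summing over positions, the expected number of misleading ones is at most $1.25/\mu+0.15/\mu=1.4/\mu$.

Now condition on all the PCIs. A screening action on a case with PCI $\mu$ is positive with probability $\mu$, and the tail it reveals is independent of the past. Each screening action therefore reveals at most $1.4$ misleading positions in expectation.

Let $H$ be the expected number of unforced steps. They make at most $H/4$ screening actions in expectation. The forced tests on a case never outnumber its earlier unforced tests. So there are at most $H/4$ forced steps, and at most $H/2$ screening actions in all, in expectation. A stalled step tests a misleading position with probability $3/4$, and no position is tested twice. Thus
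\[
\tfrac34\,(H-\E M)\le1.4\cdot H/2,
\]
which gives $H\le15\,\E M$. Finally, $\E\,\tau_{\SF}(m)\le5H/4\le19\,\E M$.
\end{proof}

\subsection{A potential function}

Fix $\beta\in(0,1)$. The construction is motivated by a game in which each infection found ends play with probability $1-\beta$, and the player may quit at any time by paying a penalty. We use no optimality theorem for this game.

Let $\psi:[0,\infty)\to[0,\beta]$ be nonincreasing, and put $b(\lambda)=\int_0^\lambda(1-\psi(u))\,du$. This is an increasing bijection of $[0,\infty)$. For each kind of action $a$ we specify a function $\phi_a^+$ below. From it we define the \emph{worth} $w_a$, the \emph{grade} $g_a\in(0,\infty]$ and a function $\phi_a$ by
\[
w_a(\lambda)=\int_0^\lambda(1-\phi_a^+(u))\,du,\qquad
g_a=\inf\{\lambda:w_a(\lambda)\ge\cost(a)\},\qquad
\phi_a(u)=\begin{cases}1,&u<g_a,\\ \phi_a^+(u),&u\ge g_a.\end{cases}
\]
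We set $w_\varnothing=0$.

For a token, let $\phi_a^+=\psi$. Then $w_a=b$ and $g_a=b^{-1}(\cost(a))$.

For screening actions, let $J$ be the number of tokens of price at most $b(u)$ in a Bernoulli$(\mu)$ tail of length $n-1$, and put
\[
f_u(\mu,n)=1-\E\,\psi(u)^{1+J}\quad(n\ge1),\qquad f_u(\mu,0)=0.
\]
Starting from $\phi_{(j,L,L)}=1$, define by backward induction on $k$
\begin{equation}\label{eq:screen}
1-\phi^+_{(j,L,k)}(u)=\int\Big[\mu f_u(\mu,L-k)+(1-\mu)\big(1-\phi_{(j,L,k+1)}(u)\big)\Big]\,\Gamma_{j,k}(d\mu).
\end{equation}

\begin{lemma}\label{lem:fixed}
For each $\beta\in(0,1)$ we can choose $\psi=\psi_\beta$ so that
\begin{equation}\label{eq:fixed}
\psi(u)=\beta\,\E_{(j,L)\sim Q}\,\phi_{(j,L,0)}(u)\qquad\text{for all }u\ge0,
\end{equation}
where the empty type contributes $\phi=1$. The choice can be made so that every $\phi_a(u)$ is nondecreasing in $\beta$.
\end{lemma}

\begin{proof}
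Let $F_\beta\psi$ be the right side of \eqref{eq:fixed}. Since $f_u$ is nondecreasing in $u$, backward induction shows that each $\phi_a$ is nonincreasing, with values in $[0,1]$. So $F_\beta$ maps the complete lattice of nonincreasing functions $[0,\infty)\to[0,\beta]$ to itself.

Lowering $\psi$ raises $b$, $J$ and $f_u$. By the same induction it lowers $\phi_a^+$, $g_a$ and $\phi_a$. Thus $F_\beta$ preserves order. By the theorem of \citet{tarski}, $\psi_\beta=\sup\{\psi:\psi\le F_\beta\psi\}$ is a fixed point. If $\beta\le\beta'$, then $\psi_\beta=F_\beta\psi_\beta\le F_{\beta'}\psi_\beta$, and hence $\psi_\beta\le\psi_{\beta'}$.
\end{proof}

We use this choice from now on. For $\Lambda>0$ and a finite set of actions $\cA$, define
\[
\Phi_\beta(\cA)=\int_0^\Lambda\prod_{a\in\cA}\phi_a(u)\,du\ \in[0,\Lambda].
\]
This quantity does not increase when we enlarge $\cA$ or lower $\beta$.

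\begin{lemma}\label{lem:drop}
Execute $a\in\cA$, with its outcome distributed as in (F). Let $I\in\{0,1\}$ be the number of infections it yields, and let $\cA'$ be $\cA$ with $a$ replaced by the actions it releases. Then, whenever $0\le\lambda\le\min\{\Lambda,\min_{a'\in\cA}g_{a'}\}$,
\[
w_a(\lambda)\ \le\ \Phi_\beta(\cA)-\E\big[\beta^I\Phi_\beta(\cA')\big]\ \le\ \cost(a).
\]
\end{lemma}

\begin{proof}
A token has $\phi(u)=\psi(u)$ if its price is at most $b(u)$, and $\phi(u)=1$ otherwise. Together with \eqref{eq:screen} and \eqref{eq:fixed}, this shows that $\phi_a^+(u)$ is the expectation of $\beta^I$ times the product of $\phi_{a'}(u)$ over the released actions $a'$. The middle expression therefore equals
\[
\int_0^{\min\{\Lambda,g_a\}}(1-\phi_a^+(u))\prod_{a'\in\cA\setminus\{a\}}\phi_{a'}(u)\,du .
\]
The product is at most $1$, which gives the upper bound. It equals $1$ for $u<\lambda$, which gives the lower bound.
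\end{proof}

\subsection{The worth of a good step}

We use three filtrations. Each contains the random choices and the observations of SF before step $t$. In addition,
\begin{itemize}
\item $\cF_t$ contains $\cC$ and $\omega$;
\item $\cG_t$ contains everything revealed by $A_1,\dots,A_{t-1}$;
\item $\cH_t$ contains $\cG_t$, $\omega$, and everything revealed by $\Pi$.
\end{itemize}
Whether step $t$ is good is measurable in all three. Given $\cF_t$, the untested part of each tail is still uniformly arranged.

Let $c^*_t$ be the reciprocal of the highest score before step $t$, or $\infty$ if no case is open. For a given $\beta$, define
\[
\lambda_t=\min\Big\{b^{-1}(c^*_t),\ \min\{g_a:a\in\cA_t\text{ is a screening action}\}\Big\}.
\]
This depends only on $\beta$ and on the observations of SF. By \eqref{eq:price}, every available token has price at least $c^*_t$. Hence
\begin{equation}\label{eq:grade}
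\lambda_t\le g_a\qquad\text{for all }a\in\cA_t .
\end{equation}

\begin{lemma}\label{lem:worth}
For every $\beta$, if step $t$ is good and $\lambda_t<\infty$, then
\[
\E\big[w_{A_t}(\lambda_t)\mid\cF_t\big]\ \ge\ \frac1{600D}.
\]
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_t$. Suppose first that $b(\lambda)=c^*_t$. With probability $3/4$, SF tests the highest-scoring open case. Given $\cF_t$, the result is positive with probability $h$, the fraction of positives among its untested contacts. In that event $A_t$ is a token, whose worth is $b(\lambda)=c^*_t$. Because the step is good, the expected worth is at least $\frac34hc^*_t\ge\frac3{1600}\ge\frac1{600}$.

Otherwise $\lambda$ is the grade of an available screening action, say of kind $(j,L,k_0)$. With probability at least $1/(4D)$, SF screens the least-tested waiting case of class $j$. Let that action have kind $(j,L',k')$. Then $k'\le k_0$, and $k'<L'/2$ because the step is unforced. It suffices to show that $w_{(j,L',k')}(\lambda)\ge1/4$.

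We have $w_{(j,L,k_0)}(\lambda)=1$. Let $k$ be the largest integer in $[k_0,L-1]$ with $w_{(j,L,k)}(\lambda)\ge1$. Then $\phi_{(j,L,k+1)}=1$ on $[0,\lambda]$, so \eqref{eq:screen} gives
\begin{equation}\label{eq:one}
\int_0^\lambda\!\int\mu f_u(\mu,L-k)\,\Gamma_{j,k}(d\mu)\,du\ \ge\ 1 .
\end{equation}

We need two properties of $f_u$. First, it is nondecreasing in $\mu$. Indeed, $J$ counts the positive positions $n$ with $c_1,\dots,c_n\le b(u)$, and changing a negative result to a positive one cannot raise any $c_n$. Second, it is nondecreasing and concave in $n$. Its first increment is $1-\psi(u)$, and for $n\ge1$,
\[
f_u(\mu,n+1)-f_u(\mu,n)=(1-\psi(u))\,\mu\,\E\Big[\psi(u)^{1+S_{n-1}}\,\ind\{c_1,\dots,c_n\le b(u)\}\Big].
\]
These increments lie in $[0,1-\psi(u)]$ and are nonincreasing in $n$.

By \ref{a1}, $L'-k'>L'/2\ge(L-k)/4$. Monotonicity and concavity in $n$ give $f_u(\mu,L'-k')\ge\frac14f_u(\mu,L-k)$. Since $k'\le k$, the distribution $\Gamma_{j,k'}$ stochastically dominates $\Gamma_{j,k}$. Using \eqref{eq:screen}, monotonicity in $\mu$, and \eqref{eq:one}, we obtain
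\[
w_{(j,L',k')}(\lambda)\ \ge\ \frac14\int_0^\lambda\!\int\mu f_u(\mu,L-k)\,\Gamma_{j,k'}(d\mu)\,du\ \ge\ \frac14. \qedhere
\]
\end{proof}

\subsection{Progress relative to the competitor}

Let $X_t$ be the number of infections that SF has obtained before step $t$ from actions outside $\Pi$. Let $Y_t$ be the number of infections yielded by the actions of $\Pi$ that SF has not executed before step $t$. Let $\sigma(n)$ be the index of good step number $n+1$, so that $\sigma(n)<\infty$ exactly when $M>n$. Put $K=1.25\times10^6$.

The next lemma says that SF is unlikely to lack many infections of a cheap competitor for long without finding as many of its own.

\begin{lemma}\label{lem:window}
Let $n\ge0$ and $\theta\ge1$ be integers, and put $\sigma=\sigma(n)$ and $\sigma'=\sigma(n+KD\theta)$. For the steps $t\ge\sigma$ of the run, let $s_t\in\{1,\dots,m\}$ be nonincreasing in $t$ and adapted to both $(\cF_t)$ and $(\cG_t)$. The probability that the following three events all occur is at most $\frac18\prob(M>n)$:
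\begin{enumerate}[label=(\roman*)]
\item $\sigma'<\infty$ and $\cost(\Pi)\le\theta$;
\item $Y_t\ge s_t$ for all $\sigma\le t<\sigma'$;
\item $X_{\sigma'}-X_\sigma<s_{\sigma'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\Lambda=32\theta$ and $\beta_t=2^{-1/s_t}$, which is nonincreasing in $t$. At step $t$, we compute worths, grades and $\lambda_t$ with $\beta=\beta_t$. Let $\rho$ be the first step $t\ge\sigma$ of the run with $\lambda_t\ge\Lambda$, or $\infty$ if there is none.

\medskip\noindent\emph{Case 1: $\rho<\sigma'$.}
On $\{\rho<\infty\}$, condition on $\cG_\rho$ and fix $\beta=\beta_\rho$. By \eqref{eq:grade}, $\Phi_\beta(\cA_\rho)=\Lambda$. Consider the following alternative continuation from this state. Execute the actions of $\Pi$ in order, skipping those that SF has executed, and stop before the additional cost would exceed $\theta$. Let $Y$ be the number of infections obtained.

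Property (F) applies to this continuation, which has at most $\theta$ actions. Summing the upper bound in Lemma~\ref{lem:drop} along it, with each term weighted by $\beta$ raised to the number of infections obtained so far, gives
\[
\Lambda\le\theta+\Lambda\,\E[\beta^Y\mid\cG_\rho].
\]
Since $\beta^{s_\rho}=1/2$, it follows that $\prob(Y\ge s_\rho\mid\cG_\rho)\le2\theta/\Lambda=1/16$. If (i) and (ii) hold and $\rho<\sigma'$, then $Y=Y_\rho\ge s_\rho$. This case therefore has probability at most $\frac1{16}\prob(M>n)$.

\medskip\noindent\emph{Case 2: $\rho\ge\sigma'$.}
Let $V_t$ be the total cost of the actions of $\Pi$ that SF has executed before step $t$. For $t\ge\sigma$, define
\[
\Psi_t=\beta_t^{\,X_t-X_\sigma}\,\Phi_{\beta_t}(\cA_t\setminus\Pi)+(\theta+\Lambda-V_t)_+\ \in[0,65\theta].
\]
After the last step of the run we leave $\beta_t$ unchanged. The process $\Psi_t$ is adapted to $(\cH_t)$. Say that a step $t\ge\sigma$ \emph{counts} if it is good and
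\[
\lambda_t<\Lambda,\qquad X_t-X_\sigma<s_t,\qquad V_t\le\theta .
\]
This event belongs to $\cH_t$. It also belongs to $\cF_t$, because membership in $\Pi$ is determined by $\cC$ and $\omega$, and the price of an executed token is determined by the observations of SF.

Condition on $\cH_t$ and on the random choices made in step $t$. These determine $A_t$. We claim that the expected decrease of $\Psi$ is nonnegative, and is at least $\frac12w_{A_t}(\lambda_t)$ if the step counts. Changing $\beta_t$ to $\beta_{t+1}$ cannot increase $\Psi$, so we may hold $\beta_t$ fixed. The claim is clear if $A_t=\varnothing$.
\begin{itemize}
\item Suppose that $A_t\in\Pi$. Then $X_t$ is unchanged and $\cA_t\setminus\Pi$ can only grow, so neither term of $\Psi$ increases. If the step counts, the second term falls by at least $\min\{\cost(A_t),\Lambda\}$. This is at least $w_{A_t}(\lambda_t)$, by \eqref{eq:grade} and because $w_{A_t}(\lambda_t)\le\lambda_t<\Lambda$.
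\item Suppose that $A_t$ is an action outside $\Pi$. Apply (F) to the execution that runs all of $\Pi$ first and then the remaining actions of SF. It shows that the outcome of $A_t$ has its usual law under our conditioning. The actions that $A_t$ releases lie outside $\Pi$, so Lemma~\ref{lem:drop} applies to $\cA_t\setminus\Pi$. Taking $\lambda=0$ shows that the expected decrease is nonnegative. If the step counts, we may take $\lambda=\lambda_t$ by \eqref{eq:grade}, and $\beta_t^{X_t-X_\sigma}\ge1/2$.
\end{itemize}
This proves the claim. Sum it over $t$, and then apply Lemma~\ref{lem:worth} to each term by conditioning on $\cF_t$. We get
\[
65\theta\,\prob(M>n)\ \ge\ \frac12\sum_t\E\big[\ind\{t\text{ counts}\}\,w_{A_t}(\lambda_t)\big]\ \ge\ \frac{\E\,\#\{t:t\text{ counts}\}}{1200D}.
\]
If (i) and (iii) hold and $\rho\ge\sigma'$, then all $KD\theta$ good steps in $[\sigma,\sigma')$ count. Indeed, for these steps $X_t-X_\sigma<s_{\sigma'}\le s_t$ and $V_t\le\cost(\Pi)\le\theta$. By Markov's inequality, this case has probability at most $(78000/K)\,\prob(M>n)\le\frac1{16}\prob(M>n)$.
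\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal B$ be the event that the whole outbreak contains at least $m$ infected contacts. Let $d_t$ be the number of infections that SF still needs before step $t$. On $\mathcal B$, the set $\Pi$ yields exactly $m$ infections. SF has then found $(m-Y_t)+X_t$ of them and of its own, so
\begin{equation}\label{eq:balance}
Y_t=d_t+X_t\qquad\text{on }\mathcal B.
\end{equation}

Fix $n$ and $\theta$, and put $\sigma_i=\sigma(n+iKD\theta)$ for $i=0,1,2$. We apply Lemma~\ref{lem:window} twice: from $\sigma_0$ to $\sigma_1$ with $s_t=d_t$, and from $\sigma_1$ to $\sigma_2$ with the constant $s_t=d_{\sigma_1}$. Suppose that $\mathcal B$ occurs, $\cost(\Pi)\le\theta$ and $\sigma_2<\infty$.

In the first application, (i) holds, and (ii) holds by \eqref{eq:balance}. So either all three events occur, or $X_{\sigma_1}\ge d_{\sigma_1}$. In the latter case \eqref{eq:balance} gives $Y_t\ge d_{\sigma_1}$ for all $t\ge\sigma_1$, so (i) and (ii) hold in the second application. Event (iii) holds there too, since otherwise SF would have reached its target before step $\sigma_2$. Therefore
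\begin{equation}\label{eq:tail}
\prob\big(M>n+2KD\theta,\ \cost(\Pi)\le\theta,\ \mathcal B\big)\ \le\ \tfrac14\,\prob(M>n).
\end{equation}

On $\mathcal B^c$, both policies test every contact in the outbreak, so they make the same number of tests. Given the outbreak, each step of SF makes a test with probability at least $1/4$. Hence $\E[M\,\ind_{\mathcal B^c}]\le4\,\E\,\tau_\pi$.

Now let $n_i=2KD(2^i-1)$, $u_i=\prob(M>n_i)$ and $U=\sum_{i\ge0}2^iu_i$. This sum is finite because $\E M<\infty$. Applying \eqref{eq:tail} with $n=n_i$ and $\theta=2^i$ gives
\[
u_{i+1}\le\tfrac14u_i+\prob\big(\cost(\Pi)>2^i\big)+\prob\big(M\,\ind_{\mathcal B^c}>2KD\,2^i\big).
\]
Multiply by $2^{i+1}$ and sum, using $\sum_{i\ge0}2^{i+1}\ind\{x>2^i\}\le4x$. By Lemma~\ref{lem:cost} and $\tau_\pi\ge1$,
\[
U\le1+\frac U2+4\,\E\cost(\Pi)+\frac{2\,\E[M\,\ind_{\mathcal B^c}]}{KD}\le\frac U2+50\,\E\,\tau_\pi .
\]
Thus $\E M\le\sum_i(n_{i+1}-n_i)u_i=2KDU\le200KD\,\E\,\tau_\pi$. Lemma~\ref{lem:good} now gives
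\[
\E\,\tau_{\SF}(m)\le3800\,KD\,\E\,\tau_\pi\le5\times10^9\,D\,\E\,\tau_\pi .
\]
Taking the infimum over $\pi$ completes the proof. \qed

\section{Technical details of the lower bound}
\label{sec:lowerproof}

We prove Theorem~\ref{thm:lower}. Throughout, $D$ is sufficiently large.

\subsection{The construction}

Put $m=D^2$ and $B=D^5$. For $j=1,\dots,D$, let
\[
L_j=4mB^{D-j},\qquad \mu_j=\frac{2m}{L_j},\qquad q=\frac1{L_1},\qquad p=\frac qD,\qquad \epsilon_j=\frac p{\mu_j},\qquad N_j=\frac D{\epsilon_j}=2D^2mB^{j-1}.
\]
Class $j$ consists of $N_j$ initial cases of degree $L_j$, and new cases have no contacts. The distribution $\Gamma^{(j)}$ puts mass $\epsilon_j$ at $\mu_j$ and the remaining mass at $q$. We have $q\le\mu_j\le1/2$, $\epsilon_j\le1/2$ and $L_1\le D^{5D}$. The total number of contacts is $\sum_jN_jL_j=2D^4/p$.

\subsection{An informed policy}

Under $\Gamma^{(j)}$, go through the cases of class $j$ in turn. Test $1/\mu_j$ contacts of each, and test the rest if any of these is positive. If the class runs out before the target is met, test everyone.

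The expected number of tests on one case is at most
\[
\frac1{\mu_j}+L_j\Big(\epsilon_j+\frac q{\mu_j}\Big)\le\frac3{\mu_j}.
\]
A case with PCI $\mu_j$ passes the first stage with probability at least $1-1/e$, and has fewer than $m$ infected contacts with probability at most $e^{-m/4}$. So each case meets the target on its own with probability at least $\epsilon_j/2$. The expected number of cases tried is at most $2/\epsilon_j$, and the class runs out with probability at most $e^{-D/2}$. By Wald's identity,
\begin{equation}\label{eq:informed}
\OPT(m)\le\frac6p+e^{-D/2}\,\frac{2D^4}p\le\frac7p .
\end{equation}

\subsection{An uninformed policy}

Let $T=\lfloor D/(100p)\rfloor$. Run $\pi$ for $T$ tests, continuing arbitrarily if it meets the target sooner. Let $\prob_j$ be the law of the transcript under $\Gamma^{(j)}$, and let $\prob_0$ be its law when every case has PCI $q$. Choose $j$ so that class $j$ receives at most $T/D$ tests in expectation under $\prob_0$.

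The likelihood ratio $d\prob_j/d\prob_0$ is a product over cases. A case $v$ with $n$ tests and $S$ positive results contributes
\[
R_v=1-\epsilon_j+\epsilon_j\Big(\frac{\mu_j}q\Big)^S\Big(\frac{1-\mu_j}{1-q}\Big)^{n-S}\ \ge\ 1-\epsilon_j\min\{1,\mu_jn\}.
\]
Hence $-\log R_v\le2\epsilon_j\min\{1,\mu_jn\}$. We bound the divergence $\mathrm{KL}(\prob_0\|\prob_j)=\sum_v\E_0[-\log R_v]$ in three parts.
\begin{itemize}
\item \emph{Classes $i<j$.} These contribute at most $2\epsilon_j\sum_{i<j}N_i\le4D/B$.
\item \emph{Class $j$.} This contributes at most $2pT/D\le1/50$.
\item \emph{Classes $i>j$.} We apply the chain rule to each factor $R_v$. Consider a test whose conditional probability of being positive under $\prob_j$ is $h\in[q,\mu_j]$. It contributes the Bernoulli divergence
\[
\mathrm{kl}(q,h)\le\frac{(h-q)^2}{h(1-h)}\le\frac{2(h-q)^2}{h}.
\]
If the case has had no positive result, then $h-q\le\epsilon_j\mu_j=p$. Such tests contribute at most $2Tp^2/q\le1/50$ in total. After a positive result, all the remaining tests on the case contribute at most $2\mu_jL_i\le4m/B$. The expected number of cases with a positive result is at most $qT\le D^2/100$, so these tests contribute at most $1/(25D)$.
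\end{itemize}
For large $D$ the sum is at most $0.08$. By Pinsker's inequality, $\prob_0$ and $\prob_j$ are within $0.2$ in total variation.

Under $\prob_0$, the probability of $m$ positive results in $T$ tests is at most $qT/m\le0.01$. There are more than $T$ contacts in all, so $\prob_j(\tau_\pi(m)>T)\ge0.79$. Combining this with \eqref{eq:informed}, under $\Gamma^{(j)}$ we have
\[
\E\,\tau_\pi(m)\ \ge\ 0.79\,(T+1)\ \ge\ \frac{0.79\,D}{100\,p}\ \ge\ \frac D{1000}\,\OPT(m).
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
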